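# Query Complexity of Robust Learning against Precision-Bounded Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be hardened against evasion attacks by repeatedly requesting counterexamples near the training data. Gourdeau (2023) models such requests as local equivalence queries. She shows that $O(n^3B^2/(\tau^2\epsilon))$ of them suffice to learn halfspaces on a ball of radius $B$ in $\mathbb R^n$ to robust risk $\epsilon$, against an adversary with budget $\rho$ and precision $\tau$.

We determine how far this bound can be lowered. At constant confidence and in high dimension, the optimal number of queries is
$$\Theta\left(\frac{\rho^2}{\tau^2}+\log\frac B\tau+\frac1\epsilon\right).$$
The dependence on $B$ is exponentially smaller than in the online mistake bound. It is also exponentially smaller than what global equivalence queries can achieve.

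We then show that this saving depends on the oracle enforcing its precision very accurately. If it may return counterexamples of precision $(1-\kappa)\tau$, the optimal bound acquires the additional term $\kappa^2B^2/(\rho\tau\epsilon)$. All our lower bounds allow unlimited random examples, and one efficient proper learner matches them simultaneously.

# 1 Introduction

In the exact-in-the-ball notion of robustness, a hypothesis must agree with the ground truth throughout a neighbourhood of a random test point. Random examples reveal too little about these neighbourhoods to give distribution-free guarantees. Gourdeau et al. (2022) therefore introduced the *local equivalence query* ($\mathsf{LEQ}$) oracle, which searches the neighbourhood of a training point for a counterexample to a proposed hypothesis.

For halfspaces in $\mathbb R^n$, no finite number of such queries suffices, because counterexamples can lie arbitrarily close to the decision boundary. Gourdeau (2023, Section 6.4) addresses this by bounding the adversary's *precision*: a counterexample must be the centre of a ball of radius $\tau$ on which the hypothesis and the target are constant and disagree. The Perceptron then gives a query bound of $mB^2/\tau^2$, where $m=O(n^3/\epsilon)$ is the sample size at constant confidence.

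The factor $B^2/\tau^2$ looks unavoidable. It is the optimal mistake bound in high dimension, and an arbitrary distribution can place perturbation regions anywhere in the instance space. We show that it can be avoided, and identify what takes its place.

## 1.1 Main Contributions

An oracle is *$\kappa$-inexact* if it must report a counterexample whenever one of precision $\tau$ exists, but may report any counterexample of precision $(1-\kappa)\tau$. The model of Gourdeau (2023) is the case $\kappa=0$. Formal definitions appear in Section 3. Throughout the paper we assume
$$100\tau\le\rho\le B/4,\qquad 0<\epsilon\le1/100,\qquad 0\le\kappa\le1/20. \tag{1}$$

**Theorem 1.1.** *Let*
$$Q=\frac{\rho^2}{\tau^2}+\ln\frac B\tau+\frac1\epsilon\left(1+\frac{\kappa^2B^2}{\rho\tau}\right).$$
*For every $n\ge2$, halfspaces are distribution-free robustly learnable with $O(Q)$ queries to a $\kappa$-inexact $\mathsf{LEQ}$ oracle. If $n\ge Q$, every robust learner makes $\Omega(Q)$ expected queries on some instance, however many examples it draws. The implied constants are absolute.*

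**Exact oracles.** For $\kappa=0$, the product $n^3\cdot B^2/\tau^2\cdot1/\epsilon$ becomes a sum in which $n$ is absent and $B$ appears only logarithmically. Once the learner has a rough estimate of the target, it can translate its hypothesis until almost no counterexamples remain. Every remaining counterexample then indicates how the normal vector should be rotated. A constant number of queries thus reduces the error by a constant factor, in any dimension.

**Inexact oracles.** Inexactness costs nothing asymptotically when $\kappa\le\sqrt{\rho\tau}/B$. For any fixed $\kappa>0$, however, the dependence on $B$ is quadratic again. Theorem 1.1 gives the whole transition between these regimes.

**Local and global queries.** For fixed $\rho$, $\tau$ and $\epsilon$, robustly learning halfspaces takes $\Theta(\log B)$ exact local queries but $\Theta(B^2)$ global ones.

## 1.2 Paper Structure

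Section 2 reviews related work, and Section 3 sets out the model. We prove the lower bounds in Section 4 and the upper bound in Section 5. Section 6 compares local and global queries, and Section 7 concludes.

# 2 Literature Review

**Robust learning with queries.** The closest work is that of Gourdeau et al. (2022) and Gourdeau (2023), from which we take the model. In addition to the upper bound above, the latter gives query lower bounds in terms of a restricted Littlestone dimension, for adversaries of unbounded precision. Theorem 4.1 adapts that argument. Our other two lower bounds use many perturbation regions, and control how much a counterexample in one region reveals about the others. Montasser et al. (2021) study an analogous oracle for constant-in-the-ball robustness, with upper bounds that also come from online learning.

**Halfspaces with a margin.** Margin-based mistake bounds (Novikoff, 1963; Ben-David et al., 2009) were applied to constant-in-the-ball robustness by Diakonikolas et al. (2020) and Bhattacharjee et al. (2021). In the present model, an online-to-batch conversion (Littlestone, 1989) of the Perceptron gives $O(B^2/(\tau^2\epsilon))$ queries. We know of no earlier dimension-free query bound that is subquadratic in $B$.

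**Informative counterexamples.** Kumar et al. (2021) and Braverman et al. (2026) study equivalence queries whose counterexamples are chosen helpfully, or by a restricted adversary. Our oracle remains fully adversarial, and it is the learner that narrows its choices. Near the target, our queries behave like the superset queries of Angluin (1988). Line searches were used by Lowd and Meek (2005) to recover linear classifiers from membership queries, one coordinate at a time. Our geometrically decreasing step sizes follow the subgradient method for functions with a sharp minimum (Goffin, 1977).

**Tolerance.** Allowing a gap between two radii is the idea behind tolerant robust learning (Ashtiani et al., 2023; Bhattacharjee et al., 2023). There, the gap relaxes the learner's objective. Here, it relaxes the oracle's obligations.

# 3 Background

**Notation.** Norms are Euclidean, and $B_t(x)$ is the closed ball of radius $t$ around $x$. The standard basis is $e_0,\dots,e_{n-1}$. Labels are $\pm1$, with $\operatorname{sgn}(0)=+1$. The target is $c=\operatorname{sgn}f$, where $f(z)=w\cdot z+b$ and $\|w\|=1$. The distribution $D$ is supported on $B_{B-\rho}(0)$. We write $r=\rho-\tau$.

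## 3.1 The Learning Model

**Definition 3.1 (Precision-Bounded Robust Risk).** A point $z$ is a *$t$-counterexample* to $h$ at $x$ if $B_t(z)\subseteq B_\rho(x)$, and $h$ and $c$ are constant with opposite values on $B_t(z)$. The *robust risk* of $h$ is the probability, over $x\sim D$, that $h$ has a $\tau$-counterexample at $x$.

Every $\tau$-counterexample at $x$ lies in $B_r(x)$. The target is identically $+1$ on $B_t(z)$ exactly when $f(z)\ge t$, and identically $-1$ exactly when $f(z)<-t$.

**Definition 3.2 (Inexact Oracle).** A query consists of a hypothesis $h$ and a previously drawn example $x$. A *$\kappa$-inexact $\mathsf{LEQ}$ oracle* either returns a $(1-\kappa)\tau$-counterexample to $h$ at $x$, or accepts. It may accept only if there is no $\tau$-counterexample. The oracle is *exact* if $\kappa=0$.

For instance, an exact oracle whose answers are rounded to within distance $\kappa\tau$ is $\kappa$-inexact. An exact oracle is $\kappa$-inexact for every $\kappa$.

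A *robust learner* must output a hypothesis of robust risk at most $\epsilon$ with probability at least $7/8$. This is required for every target, every distribution and every valid oracle. The learner knows the parameters in (1) and may be randomized.

**Admissible hypotheses.** Definition 3.1 is meaningful only with some restriction on hypotheses, since a function that is constant on no ball has zero risk. Our algorithm, like that of Gourdeau (2023), uses only halfspaces, among which we count the constant functions.

Our lower bounds allow the queries and the output to be any *regular* hypotheses in the sense of Bhattacharjee et al. (2023). This means that every point $p$ lies in a closed ball of radius $\tau$ on which $h$ is constant. We fix such a ball and denote its centre by $\pi_h(p)$. Halfspaces are regular.

**Lemma 3.3.** *If $\|p-x\|\le\rho-2\tau$, $|f(p)|>2\tau$ and $h(p)\ne c(p)$, then $\pi_h(p)$ is a $\tau$-counterexample to $h$ at $x$.*

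*Proof.* We have $B_\tau(\pi_h(p))\subseteq B_{2\tau}(p)\subseteq B_\rho(x)$. The hypothesis equals $h(p)$ on the first ball, and the target equals $c(p)$ on the second. ∎

## 3.2 Two Standard Tools

The first tool is the potential argument for the Perceptron and the relaxation method (Agmon, 1954; Novikoff, 1963), from an arbitrary starting point. Given a centre $o$, a radius $L$ and an affine function $g$ with gradient $v$, let
$$\Psi(g)=L^2\|v-w\|^2+(g(o)-f(o))^2.$$

**Lemma 3.4.** *Suppose that $z\in B_L(o)$, $\ell\in\{\pm1\}$ and $\ell(f(z)-g(z))\ge\Delta>0$. Adding the function*
$$p\mapsto\frac{\ell\Delta}{2}\left(1+\frac{(z-o)\cdot(p-o)}{L^2}\right)$$
*to $g$ decreases $\Psi$ by at least $\Delta^2/2$. Projecting the gradient onto the unit ball, while keeping $g(o)$ fixed, does not increase $\Psi$.*

*Proof.* Let $X=(L(v-w),\,g(o)-f(o))$ and $Z=((z-o)/L,\,1)$. Then $\Psi=\|X\|^2$, $\ell X\cdot Z\le-\Delta$ and $\|Z\|^2\le2$. The update replaces $X$ by $X+\ell\Delta Z/2$, which changes $\Psi$ by at most $-\Delta^2+\Delta^2/2$. The last claim holds because $w$ lies in the unit ball. ∎

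**Theorem 3.5 (Blumer et al., 1989).** *For a family of sets of VC dimension $d$, an i.i.d. sample of size $O((d/\epsilon)\log(1/\epsilon))$ meets every member of probability greater than $\epsilon/2$, with probability at least $49/50$.*

# 4 Query Complexity Lower Bounds

We prove one lower bound for each term of $Q$. In each construction the distribution is fixed, the target is random, and every example is labelled $+1$. The examples are therefore independent of the target, and their number is irrelevant.

## 4.1 Dependence on the Query Radius

With Section 6 in mind, we allow the oracle to search a ball of radius $\lambda\ge\rho$. The risk is still measured at radius $\rho$.

**Theorem 4.1.** *If $n\ge\lambda^2/\tau^2$, every robust learner using an exact oracle of radius $\lambda$ makes at least $\lambda^2/(192\tau^2)$ expected queries on some instance.*

*Proof.* Let $D$ be the point mass at $0$ and let $k=\lfloor\lambda^2/(72\tau^2)\rfloor$. Draw independent uniform signs $\sigma_1,\dots,\sigma_{k+1}$ and set
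$$f(z)=\frac{6\tau}{\lambda}\sum_{i=1}^k\sigma_iz_i+\sigma_{k+1}w_0z_0,$$
where $w_0\ge1/\sqrt2$ makes the gradient a unit vector. Put $p_i=(\lambda/2)e_i$ for $i\le k$, and $p_{k+1}=(\rho/2)e_0$. Then $\sigma_if(p_i)>2\tau$ for every $i$.

On a query $h$, the oracle inspects the signs in order. At the first $i$ with $h(p_i)\ne\sigma_i$, it returns $\pi_h(p_i)$. This is valid by Lemma 3.3 applied at radius $\lambda$. If there is no such $i$, it gives any valid answer.

Each sign inspected for the first time ends the current query with probability $1/2$. If the learner makes $q$ expected queries, then at most $2q$ distinct signs are inspected in expectation.

By Lemma 3.3, an output that misclassifies $p_{k+1}$ has risk $1$. Conditional on $\sigma_{k+1}$ never being inspected, this happens with probability $1/2$. Hence all $k+1$ signs must be inspected with probability at least $3/4$, and $q\ge3(k+1)/8$. ∎

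## 4.2 Dependence on the Radius of the Instance Space

**Theorem 4.2.** *If $n\ge1+\ln(B/\rho)$, every robust learner using an exact oracle makes at least $\frac1{40}\ln(B/\rho)-O(1)$ expected queries on some instance.*

We hide many signs in a very small tilt of the normal vector, and choose the bias at random. Until the learner has located the bias accurately, the oracle can answer every query in one of only three ways.

*Proof.* Let $k=\lfloor\ln(B/\rho)\rfloor$. We may assume that $k$ exceeds a sufficiently large absolute constant.

*Targets and distribution.* Put $\theta=6\tau\sqrt k/B$ and $w_0=\sqrt{1-\theta^2}$. By (1), $w_0>0.99$. Draw $\sigma\in\{\pm1\}^k$ and $b\in[0,\tau/2]$ uniformly and independently, and set
$$f(z)=w_0z_0+\frac{6\tau}B\sum_{i=1}^k\sigma_iz_i+b.$$
Let $p_i=(B/2)e_i$, and let $D$ be uniform on the points $x_i=p_i+4\tau e_0$ for $1\le i\le k$. Then $f(x_i)>0$ and $\sigma_if(p_i)>2\tau$.

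By Lemma 3.3, a successful output satisfies $h(p_i)=\sigma_i$ for at least $3k/4$ indices. By Hoeffding's inequality, any fixed hypothesis is successful with probability at most $e^{-k/8}$.

*Oracle strategy.* Let $\zeta=\theta\rho$. For $z,z'\in B_r(x_i)$ we have
$$|f(z)-f(z')-w_0(z_0-z'_0)|\le2\zeta. \tag{2}$$
Given a query $(h,x_i)$, let $H^\pm$ be the set of $z\in B_r(x_i)$ such that $h\equiv\pm1$ on $B_\tau(z)$. Choose $z^+\in H^-$ whose zeroth coordinate is within $\zeta$ of the supremum over $H^-$. Choose $z^-\in H^+$ whose zeroth coordinate is within $\zeta$ of the infimum over $H^+$. Omit either point if its set is empty. These choices depend only on the query.

The oracle returns $z^+$ if it is a $\tau$-counterexample, and otherwise returns $z^-$ if that is one. It accepts if no counterexample exists. In the remaining case it returns an arbitrary counterexample, and we call the answer a *leak*.

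Suppose that a leak occurs. If the counterexample lies in $H^-$, then (2) gives $\tau-3\zeta\le f(z^+)<\tau$. If it lies in $H^+$, then $-\tau\le f(z^-)\le-\tau+3\zeta$. For fixed $\sigma$, each condition confines $b$ to an interval of length $3\zeta$. Thus a fixed query leaks with probability at most
$$12\zeta/\tau=72\sqrt k\,\rho/B\le72\sqrt k\,e^{-k}.$$

*Counting executions.* Fix the learner's coins and examples. Its executions without leaks form a ternary tree that does not depend on the target. This tree has at most $3^{k/20+1}$ nodes of depth at most $k/20$.

If the learner succeeds within $k/20$ queries, then one of these nodes carries either a query that leaks or an output that is successful. By the union bound, this has probability at most
$$3^{k/20+1}\left(72\sqrt k\,e^{-k}+e^{-k/8}\right),$$
which tends to $0$ as $k$ grows. For large $k$, the learner therefore makes more than $k/20$ queries with probability at least $1/2$. ∎

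## 4.3 Dependence on the Accuracy and the Inexactness

**Theorem 4.3.** *Let $k=\max\{1,\lfloor\kappa^2B^2/(9216\rho\tau)\rfloor\}$. If $n\ge1+k/(4\epsilon)$, every robust learner using a $\kappa$-inexact oracle makes $\Omega(k/\epsilon)$ expected queries on some instance.*

Here the decision boundary cuts shallow caps off $k$ hidden perturbation regions. A cap of depth about $\tau$ has width only about $\sqrt{\rho\tau}$. Over such a short distance, an inexact oracle can conceal the tilt that identifies the other regions.

Let $N=\lfloor k/(4\epsilon)\rfloor$, so that $N\ge25k$. Put $\theta=12\tau\sqrt k/B$ and $w_0=\sqrt{1-\theta^2}$. If $k>1$, then $\theta^2\le\kappa^2\tau/(64\rho)$. If $k=1$, then (1) gives $\theta^2\le\tau/\rho$. In both cases $w_0\ge1-\tau/\rho$.

For each $k$-subset $A$ of $\{1,\dots,N\}$, define
$$f_A(z)=w_0z_0-\frac{12\tau}B\sum_{j\in A}z_j+3\tau.$$
Let $p_i=(B/2)e_i$, and let $D$ be uniform on the $N$ points $x_i=p_i+(\rho-2\tau)e_0$. Since $w_0(\rho-2\tau)>\rho-3\tau$, we have
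$$\begin{aligned}
f_A(p_i)&=3\tau,& f_A(x_i)&>\rho&&\text{if }i\notin A,\\
f_A(p_i)&=-3\tau,& f_A(x_i)&>0&&\text{if }i\in A.
\end{aligned}\tag{3}$$

**Lemma 4.4.** *There is a $\kappa$-inexact oracle whose answer to $(h,x_i)$ depends on $A$ only through whether $i\in A$.*

*Proof.* If $i\notin A$, the target is positive on all of $B_\rho(x_i)$, so the claim is immediate. If $i\in A$ and $k=1$, then $A=\{i\}$ and it is again immediate.

Suppose that $i\in A$ and $k>1$. The oracle returns a fixed point $z$ that is a $\tau$-counterexample for *some* target $f_{A'}$ with $i\in A'$. If there is no such point, it accepts, which is valid. We show that $z$ is a $(1-\kappa)\tau$-counterexample for $f_A$.

Write $z=x_i+te_0+v$ with $v\perp e_0$. Then $r+t=z_0+\tau$, and so
$$\|v\|^2\le(r-t)(r+t)\le2\rho(z_0+\tau).$$
Consequently, both $f_A(z)$ and $f_{A'}(z)$ differ from $w_0z_0-3\tau$ by at most
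$$\theta\|v\|\le\kappa\sqrt{\tau(z_0+\tau)/32}.$$
If $z_0\le7\tau$, this is at most $\kappa\tau/2$. Hence $|f_A(z)-f_{A'}(z)|\le\kappa\tau$, as required. If $z_0>7\tau$, it is at most $(z_0+\tau)/16$. Both values then exceed $\tau$, so the two targets agree on $B_\tau(z)$. ∎

*Proof of Theorem 4.3.* Draw $A$ uniformly and use the oracle of Lemma 4.4. Each query can be simulated by one test of the form "is $i\in A$?". Let $q$ be the expected number of queries.

For an output $h$, let $\widehat A=\{i:h(p_i)=-1\}$. By (3) and Lemma 3.3, success implies $|\widehat A\,\Delta\,A|\le\epsilon N\le k/4$.

Run the learner, aborting if it attempts more than $2q$ queries. If it finishes with $|\widehat A|\le5k/4$, test every element of $\widehat A$. This procedure makes at most $T=2q+5k/4$ tests. With probability at least $7/8-1/2=3/8$, it tests at least $3k/4$ distinct members of $A$.

If $T\le N/2$, each test of a new index is positive with conditional probability at most $2k/N$. In that case $2Tk/N\ge9k/32$. Thus $T\ge9N/64$ in all cases. Since $5k/4\le N/20$, we conclude that $q=\Omega(N)$. ∎

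We have $\ln(B/\tau)\le\ln(B/\rho)+\rho^2/\tau^2$. Theorems 4.1–4.3, with $\lambda=\rho$, therefore give the lower bound of Theorem 1.1.

# 5 A Matching Upper Bound

**Theorem 5.1.** *For $n\ge2$, there is a robust learner that makes $O(Q)$ queries to a $\kappa$-inexact oracle and draws $O((n/\epsilon)\log(1/\epsilon)+Q)$ examples. All its hypotheses are halfspaces. It solves at most one convex quadratic program, and otherwise uses polynomially many arithmetic operations and square roots.*

The learner looks for one example near the decision boundary, and estimates the target using queries at that example alone. If it finds no such example, a large-margin classifier is already robust. We begin with the estimation procedure.

## 5.1 Queries at a Single Example

Fix a labelled example $(x,y)$. We parametrize $B_r(x)$ as $x+rz$ with $\|z\|\le1$, and put
$$\eta=\tau/r,\qquad\nu=2\kappa\eta,\qquad\omega=yw,\qquad a=\eta-|f(x)|/r.$$
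After rescaling and multiplying by $y$, the target function becomes
$$F(z)=\frac{y\,f(x+rz)}r=\omega\cdot z-a+\eta.$$

Call the example *usable* if $a\ge-1+\eta$. The hyperplane $\omega\cdot z=a$ then meets the unit ball in a disc of radius $R=\sqrt{1-a^2}$. Since also $a\le\eta\le1/99$, we have
$$R^2\ge\eta. \tag{4}$$

**Definition 5.2.** At a usable example, a pair $(u,s)$ is *$\gamma$-accurate* if $\|u\|=1$, $R\|u-\omega\|\le\gamma$ and $|s-a|\le\gamma$.

A *query in direction $u$ at level $t$*, for a unit vector $u$, submits the halfspace whose value at $x+rz$ is $\operatorname{sgn}(y(u\cdot z-t-\eta))$. We project any returned point onto the unit ball, which moves it by at most $\kappa\eta$. There are three possible outcomes, and the learner can tell them apart.

- **Positive point.** A point $z$ with $\omega\cdot z\ge a-\nu$ and $u\cdot z\le t+\nu$.
- **Negative point.** A point $z$ with $\omega\cdot z\le a-2\eta+\nu$ and $u\cdot z\ge t+2\eta-\nu$.
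- **Acceptance.** Throughout the unit ball, $\omega\cdot z>a$ implies $u\cdot z\ge t$, and $\omega\cdot z<a-2\eta$ implies $u\cdot z\le t+2\eta$.

Since $a<1$, the first implication extends by continuity to $\omega\cdot z\ge a$.

The following lemma is responsible for the logarithmic dependence on $B$.

**Lemma 5.3.** *Suppose that $1000\nu\le\gamma\le\eta/1000$. Given a $\gamma$-accurate pair at a usable example, the learner can find a $(2\gamma/3)$-accurate pair with at most $15$ queries.*

*Proof.* Let $(u,s)$ be the given pair. Put $\zeta=\gamma/1000$, $d=\|u-\omega\|$ and $E=Rd\in[0,\gamma]$. By (4),
$$\nu\le\zeta,\qquad d^2\le\gamma^2/\eta\le\zeta,\qquad d/R\le\gamma/\eta\le1/1000.$$
For some unit vector $e\perp\omega$, we can write
$$u=(1-d^2/2)\,\omega+d\sqrt{1-d^2/4}\;e.$$

*Two geometric estimates.* For $|\alpha|\le1$, concavity of the square root gives
$$\sqrt{1-\alpha^2}\le R+\frac{a^2-\alpha^2}{2R}\le R+\frac{|\alpha-a|}R.$$
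Taking $\alpha=\omega\cdot z$, every point $z$ of the unit ball satisfies
$$|u\cdot z-\omega\cdot z|\le E+\zeta+\frac{|\omega\cdot z-a|}{1000}. \tag{5}$$
In the other direction, the unit vector $z^*=a\omega-Re$ has $\omega\cdot z^*=a$ and
$$u\cdot z^*\le a+d^2/2-R(d-d^3/4)\le a-E+\zeta. \tag{6}$$

*Forcing an extreme counterexample.* We query in direction $u$ at levels in $[s-3\gamma,s+2\gamma]$. All these levels are at least $a-4\gamma$.

No negative point can be returned. Indeed, (5) would give $u\cdot z\le a+2\gamma$, whereas a negative point has $u\cdot z\ge a-4\gamma+2\eta-\nu>a+2\gamma$.

By (5), every positive point satisfies $u\cdot z\ge a-E-3\zeta$. Hence the oracle accepts at level $s-3\gamma\le a-2\gamma$. By (6), it accepts only at levels at most $a-E+\zeta$. Hence it returns a positive point at level $s+2\gamma\ge a+\gamma$.

Divide the range into $5000$ intervals of length $\zeta$. Querying both endpoints and bisecting takes at most $15$ queries. It yields an accepted level, together with a positive point $z$ returned at the next level up. Writing $t=u\cdot z$, we obtain
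$$|t-(a-E)|\le3\zeta. \tag{7}$$

*Updating the estimate.* Set
$$s'=t+\frac\gamma2,\qquad\tilde u=u+\frac{\gamma}{2(1-t^2)}\,(z-tu),\qquad u'=\frac{\tilde u}{\|\tilde u\|}.$$
By (7), $|s'-a|\le\gamma/2+3\zeta\le2\gamma/3$. Moreover,
$$|(1-t^2)-R^2|\le2|t-a|\le3\gamma\le0.003R^2,$$
so $\chi=R^2/(1-t^2)$ lies in $[0.99,1.01]$.

The vector $z-tu$ is orthogonal to $u$ and has squared norm at most $1-t^2$. Using (7) again,
$$\omega\cdot(z-tu)\ge a-\nu-t-d^2/2\ge E-5\zeta.$$
It follows that
$$R^2\|\tilde u-\omega\|^2\le E^2-\chi\gamma(E-5\zeta)+\frac{\chi\gamma^2}4\le\left(E-\frac\gamma2\right)^2+0.02\gamma^2\le0.27\gamma^2.$$
Since $\|\tilde u\|\ge1$, the vector $u'$ is the projection of $\tilde u$ onto the unit ball. It is therefore no farther from $\omega$ than $\tilde u$ is. As $0.27<4/9$, the pair $(u',s')$ is $(2\gamma/3)$-accurate. ∎

*Remark.* The need for an initial estimate explains why Lemma 5.3 is consistent with Theorem 4.1. When the direction is far from correct, the oracle can keep answering with negative points as the positive ones become scarce.

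## 5.2 Obtaining a First Estimate

To *test* an example $(x,y)$ is to query the constant hypothesis $y$ at $x$. Call $x$ *crossing* if this hypothesis has a $\tau$-counterexample there. A test of a crossing example always returns a point. A non-crossing example satisfies $|f(x)|\ge\rho-2\tau$.

We first treat the case in which some test returns a point.

**Lemma 5.4.** *If a test of $(x,y)$ returns a point, then the example is usable. Moreover, for any $\gamma>0$ with $4\nu\le\gamma\le\eta/2$, the learner can find a $25\gamma$-accurate pair with $O(1/\gamma^2)$ queries.*

*Proof.* After projection, the returned point $\bar z$ satisfies $F(\bar z)\le-\eta+\nu$. Thus $a\ge-1+2\eta-\nu$, so the example is usable and $0\le F(0)\le1$.

*Procedure.* We maintain an affine function $G(z)=v\cdot z+\beta$ with $\|v\|\le1$, starting from $G=0$. Each round tries the following steps in order, until one produces a point.

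1. If $G(\bar z)>-\eta+\gamma$, take the point $\bar z$.
2. If $v=0$, take the point $0$.
3. Query in direction $u=v/\|v\|$ at level $(\eta-\gamma-\beta)/\|v\|$.
4. Query in the same direction at level $(-\eta+\gamma-\beta)/\|v\|-2\eta$.

Every point produced satisfies $|F-G|\ge\gamma/2$, with a known sign:

- Step 1 gives $G-F\ge\gamma-\nu$.
- Step 2 gives $F-G\ge\eta-\gamma$, because step 1 did not apply.
- A positive point from step 3 or 4 has $F\ge\eta-\nu$ and $G\le\eta-\gamma+\nu$.
- A negative point from step 3 or 4 has $F\le-\eta+\nu$ and $G\ge-\eta+\gamma-\nu$.

We update $G$ and project its gradient as in Lemma 3.4, with target $F$, $o=0$, $L=1$ and $\Delta=\gamma/2$. The initial potential is at most $2$. After at most $16/\gamma^2$ updates, a round therefore produces no point. At that moment,
$$G\ge\eta-\gamma\ \text{ on }\{\omega\cdot z\ge a\},\qquad G\le-\eta+\gamma\ \text{ on }\{\omega\cdot z<a-2\eta\}\cup\{\bar z\}, \tag{8}$$
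where both sets are taken within the unit ball.

*The direction.* If $a-2\eta>-1$, let $z^-=(a-2\eta)\omega$. Otherwise let $z^-=\bar z$. In the latter case $-1\le\omega\cdot\bar z\le-1+\nu$, so the component of $\bar z$ orthogonal to $\omega$ has norm at most $\sqrt{2\nu}\le R/2$. In both cases,
$$G(z^-)\le-\eta+\gamma,\qquad a-2\eta\le\omega\cdot z^-<a,$$
and the component of $z^-$ orthogonal to $\omega$ has norm at most $R/2$.

Write $v=\alpha\omega+\alpha'e$, where $e\perp\omega$ is a unit vector and $\alpha'\ge0$. Let $z^+=a\omega-Re$. By (8),
$$2\eta-2\gamma\le G(z^+)-G(z^-)\le\alpha(a-\omega\cdot z^-)-\alpha'R/2.$$
Since $\alpha\le1$ and $\gamma\le\eta/2$, this implies $\alpha\ge1/2$ and $\alpha'R\le4\gamma$. Hence
$$d:=\|u-\omega\|\le\alpha'/\alpha\le8\gamma/R.$$

*The offset.* Put $s=\eta-\beta/\|v\|$. Using $\|v\|\le1$ and the bounds on $G(z^\pm)$, we get
$$u\cdot z^-+2\eta-\gamma\le s\le u\cdot z^++\gamma.$$
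Furthermore,
$$|(u-\omega)\cdot z^\pm|\le Rd+d^2/2\le8\gamma+32\gamma^2/\eta\le24\gamma.$$
Together these give $|s-a|\le25\gamma$. ∎

It remains to handle a sample that has no large-margin classifier, although no test has returned a point. We use the convex-hull form of margin maximization (Bennett and Bredensteiner, 2000).

For a sample containing both labels, consider the vectors $(x^+-x^-)/2$, where $x^+$ is a positive example and $x^-$ a negative one. Let $\bar v$ be the point of least norm in their convex hull. If $\bar v\ne0$, each of these vectors has inner product at least $\|\bar v\|$ with $\bar v/\|\bar v\|$. This direction, with a suitable bias, therefore has margin at least $\|\bar v\|$ on the sample.

Define a distribution $\mu$ on the sample as follows. Draw a pair according to convex weights representing $\bar v$, and then choose one of its two members uniformly. The bias of $f$ cancels within each pair, so
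$$\mathbb E_\mu|f(x)|=w\cdot\bar v. \tag{9}$$

**Lemma 5.5.** *Let $\xi=10^{-8}\tau$. Suppose that $\|\bar v\|\le\rho-2\tau$ and that crossing examples have $\mu$-probability at most $\xi/\rho$. Then $\bar v\ne0$. With probability at least $49/50$ over $(x,y)\sim\mu$, the example is usable and the pair*
$$\left(y\bar v/\|\bar v\|,\ -1+2\eta\right)$$
*is $(\eta/1000)$-accurate.*

*Proof.* Let $Y=|f(x)|-(\rho-2\tau)$. Then $Y\ge-\rho$ always, and $Y\ge0$ at non-crossing examples. The negative part of $Y$ thus has expectation at most $\xi$. By (9), $\mathbb EY\le0$. It follows that
$$\mathbb E|Y|\le2\xi,\qquad w\cdot\bar v\ge\rho-2\tau-\xi>0.$$
In particular $\bar v\ne0$, and $d=\bigl\|\bar v/\|\bar v\|-w\bigr\|$ satisfies $d^2\le2\xi/(\rho-2\tau)$.

By Markov's inequality, $|Y|\le100\xi$ with probability at least $49/50$. On this event, $a=-1+2\eta-Y/r$ is within $10^{-6}\eta$ of $-1+2\eta$. The example is then usable, and $R^2\le2(1+a)\le6\eta$. Finally,
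$$R^2d^2\le\frac{12\eta\xi}{\rho-2\tau}\le13\cdot10^{-8}\eta^2<(\eta/1000)^2.$$
This completes the proof. ∎

## 5.3 The Learning Algorithm

Define
$$\gamma_0=\max\{100\nu,\ \eta/1000\},\qquad\gamma_*=\max\{1000\nu,\ \tau\sqrt\eta/B\},\qquad M=\frac{40B^2\gamma_*^2}{\eta\tau^2}.$$
Since $\nu=2\kappa\eta$, we have $M=O(1+\kappa^2B^2/(\rho\tau))$. The learner proceeds as follows.

1. Draw and test $\lceil8/\epsilon\rceil$ examples. If a test returns a point, go to step 4.
2. Draw the number of examples given by Theorem 3.5 for $d=n+2$. If they all have the same label, output that constant. Otherwise compute $\bar v$. If $\|\bar v\|>\rho-2\tau$, output a halfspace with margin at least $\|\bar v\|$ on these examples.
3. Test $\lceil4\rho/\xi\rceil$ independent draws from $\mu$. If a test returns a point, go to step 4. Otherwise draw one more example $(x,y)$ from $\mu$, form the pair in Lemma 5.5, and go to step 5.
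4. At the example $(x,y)$ whose test returned a point, apply Lemma 5.4 with parameter $\gamma_0/25$.
5. Set $\gamma=\gamma_0$. While $\gamma>\gamma_*$, apply Lemma 5.3 and replace $\gamma$ by $2\gamma/3$. Call the resulting pair $(u,s)$.
6. Start from $g(z)=y(u\cdot(z-x)+\tau-rs)$. In each of $T=\lceil50M/\epsilon\rceil$ rounds, query $\operatorname{sgn}g$ at a fresh example. If a point is returned, update $g$ by Lemma 3.4 with $o=x$, $L=2B$ and $\Delta=\tau/2$. Output one of the $T$ queried hypotheses uniformly at random.

If an operation is undefined, or a bisection receives an answer excluded in the proof of Lemma 5.3, the learner stops with an arbitrary output. This can occur only on one of the failure events below.

*Proof of Theorem 5.1.* We bound the resources first, and then consider the two ways in which the learner can produce its output.

*Resources.* Step 2 makes no queries. Steps 1, 3, 4, 5 and 6 make, respectively,
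$$O(1/\epsilon),\quad O(\rho/\tau),\quad O(\rho^2/\tau^2),\quad O(\log(B/\tau)),\quad O(M/\epsilon)$$
queries. The total is $O(Q)$. The bounds on the sample size and the computation follow from the description of the algorithm.

*Output in step 2.* If crossing examples have $D$-probability greater than $\epsilon/2$, the learner reaches step 2 with probability at most $e^{-4}<1/50$.

The sets $\{(x,y):y(u\cdot x+\beta)\le\rho-2\tau\}$ are halfspaces in the variable $(yx,y)\in\mathbb R^{n+1}$. They therefore have VC dimension at most $n+2$. By Theorem 3.5, except with probability $1/50$, the output has margin greater than $\rho-2\tau$ on all but an $\epsilon/2$ fraction of $D$. This includes the constant output, which we represent by a large bias.

Consider a non-crossing example $(x,y)$ on which the output has such a margin. A $\tau$-counterexample with target label $-y$ would make $x$ crossing. One with target label $y$ would require $y(u\cdot z+\beta)\le-\tau$. This is impossible on $B_r(x)$, where
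$$y(u\cdot z+\beta)>\rho-2\tau-r=-\tau.$$
Outside the two failure events, an output in step 2 thus has risk at most $\epsilon$.

*The estimate in step 5.* Step 4 always produces a $\gamma_0$-accurate pair at a usable example, because $4\nu\le\gamma_0/25\le\eta/2$.

In step 3, if crossing examples have $\mu$-probability greater than $\xi/\rho$, then all the tests accept with probability at most $e^{-4}$. Otherwise Lemma 5.5 applies. So, except with probability $1/50$, any execution that reaches step 5 does so with a $\gamma_0$-accurate pair at a usable example.

If the loop runs at all, then $\gamma_0=\eta/1000$, and every iteration meets the hypotheses of Lemma 5.3. The final pair is therefore $\gamma_*$-accurate.

*Output in step 6.* In the original coordinates, $f(z)=y(\omega\cdot(z-x)+\tau-ra)$. By (4), the initial potential is at most
$$4B^2\gamma_*^2/\eta+r^2\gamma_*^2\le5B^2\gamma_*^2/\eta.$$
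A returned point $z$ with target label $\ell$ lies in $B_{2B}(x)$. It satisfies $\ell f(z)\ge\tau/2$ and $\ell g(z)\le0$. By Lemma 3.4, there are at most $M$ updates.

In each round, the conditional probability of an update is at least the robust risk of the current hypothesis. The expected risk of the output is thus at most $M/T\le\epsilon/50$. By Markov's inequality, its risk exceeds $\epsilon$ with probability at most $1/50$.

The four failure events have total probability at most $4/50<1/8$. ∎

This completes the proof of Theorem 1.1.

# 6 Comparing Local and Global Queries

Gourdeau (2023, Section 6.6) gives a fixed distribution under which dictators can be robustly learned with one local equivalence query, but require $\log n$ global ones. Our bounds give a distribution-free separation for halfspaces. The global oracle in this setting is the exact precision-$\tau$ oracle that searches all of $B_B(0)$.

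**Corollary 6.1.** *Let $\rho=100\tau$, $\epsilon=1/100$ and $n\ge B^2/\tau^2$. With unlimited random examples, distribution-free robust learning of halfspaces has query complexity $\Theta(\log(B/\tau))$ with the exact local oracle, and $\Theta(B^2/\tau^2)$ with the global oracle.*

*Proof.* The local bound is Theorem 1.1. The distribution in Theorem 4.1 is concentrated at the origin, so taking $\lambda=B$ there gives the global lower bound.

For the global upper bound, first query the two constant hypotheses. If neither is accepted, then $|b|\le B$. Starting from $g=0$, apply Lemma 3.4 with $o=0$, $L=B$ and $\Delta=\tau$. After at most $4B^2/\tau^2$ updates the oracle accepts, and the hypothesis has robust risk zero. ∎

# 7 Summary and Open Problems

Table 1 collects the query bounds for halfspaces.

| Oracle | Query complexity | Source |
|---|---|---|
| Local, exact | $O(n^3B^2/(\tau^2\epsilon))$ | Gourdeau (2023) |
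| Local, exact | $\Theta(\rho^2/\tau^2+\log(B/\tau)+1/\epsilon)$ | Theorem 1.1 |
| Local, $\kappa$-inexact | $\Theta(\rho^2/\tau^2+\log(B/\tau)+1/\epsilon+\kappa^2B^2/(\rho\tau\epsilon))$ | Theorem 1.1 |
| Global, exact | $\Theta(B^2/\tau^2)$ | Theorem 4.1, Corollary 6.1 |

*Table 1: Query bounds at constant confidence. The lower bounds assume sufficiently large $n$.*

A precision bound prevents the oracle from answering with points very close to the decision boundary. When it is enforced exactly, it also lets the learner force the oracle to reveal the orientation of that boundary. Mistake bounds capture only the first effect, and the parameter $\kappa$ measures how much of the second remains.

**Low dimension and high confidence.** Our upper bound holds for every $n\ge2$, but the matching lower bound assumes $n\ge Q$. We have not determined the optimal bound for smaller $n$, or the optimal dependence on a vanishing failure probability.

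**Other geometries.** The scale $\sqrt{\rho\tau}$ in Lemma 4.4 and in (4) is the width of a shallow Euclidean cap. It would be interesting to know what replaces it for other norms, and whether Lemma 5.3 has an analogue for nonlinear concept classes.
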